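# EXACT RANK OF GLOBAL FACTORIZED ADAPTATION: A FORMULA FOR EVERY LAYOUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Global Factorized Adaptation (GFA) obtains all weight updates of a model by cutting one rank-$r$ matrix into pieces and reshaping them. The known upper and lower bounds on the rank of such an update can differ by a factor of order $r$. We determine this rank exactly, for every global width, module shape, offset, and global rank. We derive the formula from a stronger result: the generic rank of each submatrix of an update equals a minimum cut in an explicit network. The formula gives a necessary and sufficient condition for full rank and describes the dependence on module order. The proof uses binomial and Cauchy factors, together with a row scaling that prevents cancellation in the Cauchy–Binet expansion. We also show that the rank reflects singular values of comparable size, in the sense that the largest attainable participation ratio is within a factor of 11 of it in every layout.

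## 1 INTRODUCTION

In low-rank adaptation (LoRA) (Hu et al., 2022), each weight update is a product of two thin matrices, and their inner dimension bounds its rank. SuperLoRA (Chen et al., 2024) breaks this link by reshaping the product before applying it. Its simplest configuration, studied by Anonymous (2026) under the name GFA, trains one product $BA$ of width $k$ and inner dimension $r$. Each $p\times q$ update is read from $pq$ consecutive entries of this product.

The generic rank $\rho$ of such an update depends on the arithmetic of the layout. With $h=k/\gcd(k,q)$, the main theorem of Anonymous (2026, Theorem 4.1) states that

$$\min\{p,q,h\}\le\rho,\qquad\text{and}\qquad \rho\le\min\{p,q,2rh\}\quad\text{if }q\le k. \tag{1}$$

This settles the case $h\ge\min(p,q)$. For smaller $h$, which arises when $k$ and $q$ share a large power of two, much remains open. The lower bound does not grow with $r$, so it cannot tell whether additional parameters produce additional rank. Neither bound depends on where the module starts. This leads to the following question:

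> *What exactly is the rank of a reshaped slice of a generic rank-$r$ matrix, and when is it full?*

We answer it for all parameter values. The rows of an update fall into $h$ classes according to their starting column in $BA$. Class $a$ has $n_a$ rows, and they lie in a space of dimension at most an explicit integer $\kappa_a$. We prove that these constraints and the width $q$ are the only obstructions:

$$\rho=\min\Big\{q,\ \sum_{a=0}^{h-1}\min(n_a,\kappa_a)\Big\}.$$

The paper makes three contributions:

- We prove this formula without restrictions on the layout. It raises the lower bound in (1) to $\min\{p,q,rh\lceil q/k\rceil\}$ and gives the exact global rank needed for full rank.
- We determine the generic rank of every submatrix of an update. All these ranks are attained with one fixed $A$, by rescaling the rows of one fixed $B$.
- We prove a fourth-moment bound showing that random factors spread the energy of an update over a constant fraction of the $\rho$ available directions.

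## 2 RELATED WORK

The problem comes from parameter-efficient fine-tuning, while the tools come from the theory of structured matrices. We discuss both and identify the ingredients that we borrow.

**Rank of reshaped adapters.** The closest work is Anonymous (2026). Besides (1), it proves that almost all factors attain the maximum rank (Theorem H.1) and refines the upper bound by grouping rows with a common starting column (Proposition H.2). We adopt this grouping and the genericity argument. Its lower bound uses a witness in which all rows of $BA$ coincide, and such a witness cannot certify a rank above $h$. Li et al. (2026) use cut bounds to compare Hadamard, Kronecker, and block adapters. Tsakiris (2022) shows that permuting the entries of a generic rank-deficient matrix raises its rank, apart from the obvious symmetries. These results do not give the rank after a general change of width.

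**Generic block Toeplitz matrices.** Van Dooren & Dopico (2016, Section 5) prove that all Sylvester matrices of a generic wide polynomial matrix have full rank. Reißig (2004) proves that maximum rank equals term rank for block lower triangular Toeplitz matrices with a prescribed zero pattern. When the offset is a multiple of $\gcd(k,q)$, the factor $Y$ in Section 3 is a Sylvester matrix. For such offsets, the tall case in Corollary 4.3(c) is essentially the theorem of Van Dooren and Dopico. The general problem also involves a second factor with repeated entries, and we must control the product of the two.

**Total positivity and flows.** We use the lattice-path interpretation of minors due to Lindström (1973) and Gessel & Viennot (1985); Angarone (2023) develops it for block Toeplitz matrices. Lemma A.3 is a variant of the classical polynomial argument for the periodicity theorem of Fine & Wilf (1965). For general tensor networks, the maximum rank can fall below the minimum cut (Cui et al., 2015; Gesmundo et al., 2018), so an upper bound by cuts need not be attained. Our new step is a scaling that separates the terms of opposite sign and shows that equality holds for GFA.

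## 3 METHOD

**Problem setup.** Write $[n]=\{0,\dots,n-1\}$. All intervals are intervals of integers. Let $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times k}$. A module has shape $p\times q$ and offset $c\ge0$, with $c+pq\le mk$. For $u\in[p]$ and $v\in[q]$, let $i(u,v)$ and $j(u,v)$ be the quotient and remainder of $c+uq+v$ on division by $k$. The module update is

$$W_{uv}=\sum_{\alpha\in[r]}B_{i(u,v),\alpha}\,A_{\alpha,j(u,v)}. \tag{2}$$

For $R\subseteq[p]$ and $C\subseteq[q]$, let $\rho(R,C)$ be the maximum of $\operatorname{rank}W_{R,C}$ over all $(B,A)$, and put $\rho=\rho([p],[q])$. We use the integers

$$g=\gcd(k,q),\qquad h=k/g,\qquad w=q/g,\qquad \lambda=\lceil q/k\rceil .$$

**Classes and segments.** Row $u$ has *class* $u\bmod h$. The row boundaries of $BA$ cut each row of $W$ into *segments*, and the cuts depend only on the class. To describe them, define

$$\Sigma=\{s\in\mathbb Z:-k<s<q,\ g\mid c+s\},\qquad \Sigma_a=\{s\in\Sigma:k\mid c+aq+s\},\qquad J_s=[s,s+k)\cap[q].$$

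As $a$ runs over $[h]$, the number $aq$ runs once over the multiples of $g$ modulo $k$. Hence the sets $\Sigma_a$ partition $\Sigma$ into its residue classes modulo $k$. For each $a$, the segments $J_s$ with $s\in\Sigma_a$ are nonempty and partition $[q]$. If $u$ has class $a$, $s\in\Sigma_a$, and $v\in J_s$, then

$$i(u,v)=\frac{c+uq+s}{k},\qquad j(u,v)=v-s. \tag{3}$$

Let $n_a(R)$ be the number of rows of class $a$ in $R$. Define

$$n_a=n_a([p])=\Big\lceil\frac{p-a}{h}\Big\rceil,\qquad \kappa_a=\sum_{s\in\Sigma_a}\min(r,|J_s|),\qquad \nu_a(V)=\big|\{s\in\Sigma_a:J_s\cap V\ne\emptyset\}\big|.$$

**Factorization through the segments.** By (3), $W=XY$, where the inner index runs over $\Sigma\times[r]$ in lexicographic order and

$$X_{u,(s,\alpha)}=\begin{cases}B_{(c+uq+s)/k,\ \alpha}&\text{if }s\in\Sigma_{u\bmod h},\\0&\text{otherwise,}\end{cases}\qquad Y_{(s,\alpha),v}=\begin{cases}A_{\alpha,v-s}&\text{if }v\in J_s,\\0&\text{otherwise.}\end{cases} \tag{4}$$

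**Explicit factors.** Our lower bounds on rank use

$$A^\star_{\alpha,j}=\binom{rk-1}{rj+r-1-\alpha},\qquad B^\star_{i,\alpha}=\frac1{ri+\alpha+1}. \tag{5}$$

These matrices do not depend on the module. We write $X^\star$ and $Y^\star$ for the corresponding factors in (4).

## 4 THEORETICAL ANALYSIS

We first determine the rank of an update and of its submatrices, and then turn to the sizes of its singular values. This section gives the statements and main ideas. Appendices A–C contain the complete proofs.

**Rank of a module update.**

**Theorem 4.1 (Exact rank formula).** *For all positive integers $p,q,k,r$ and every offset $c$,*

$$\rho=\min\Big\{q,\ \sum_{a\in[h]}\min(n_a,\kappa_a)\Big\}. \tag{6}$$

*Almost every $(B,A)$ attains this value in all modules of a layout at once. In particular, a module with $p\le q$ is generically full rank if and only if $n_a\le\kappa_a$ for all $a$. A module with $p\ge q$ is generically full rank if and only if the sum in (6) is at least $q$.*

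We obtain this by evaluating the minimum in the following result.

**Theorem 4.2 (Rank of every submatrix).** *For all $R\subseteq[p]$ and $C\subseteq[q]$,*

$$\rho(R,C)=\min_{V\subseteq C}\Big\{|C\setminus V|+\sum_{a\in[h]}\min\big(n_a(R),\ r\,\nu_a(V)\big)\Big\}. \tag{7}$$

*Almost every $(B,A)$ attains these values for all submatrices of all modules at once. So does $(\operatorname{diag}(\beta)B^\star,A^\star)$ for almost every $\beta\in\mathbb R^m$.*

The right side of (7) is a minimum cut in a network running from classes through segments to columns. A maximum flow selects a minor of $XY$ and a nonzero term in its Cauchy–Binet expansion. Since entries of $A$ and $B$ are reused, other terms could cancel this one. For the factors (5), the sign of a nonzero term depends only on how often it uses each segment. We scale the rows of $B^\star$ so that these counts can be recovered from the monomial attached to the term. Terms with the same monomial then have the same sign.

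**Layout rules.** The formula simplifies in several regimes.

**Corollary 4.3 (Thresholds and saturation).** *Let $e=c\bmod g$.*

*(a) If $r\ge g$, then $\rho=\min(p,q)$.*

*(b) In every layout, $\min\{p,q,rh\lambda\}\le\rho\le\min\{p,q,r(h+w)\}$.*

*(c) If $r\le g$ and $p\ge rh(\lambda+1)$, then*
$$\rho=\min\big\{q,\ r(h+w-2)+\min(r,e)+\min(r,g-e)\big\}.$$

*(d) A module with $p\le q$ is generically full rank at every offset if and only if $rh\lambda\ge p$.*

For square and wide modules, part (d) replaces the sufficient condition $h\ge p$ from (1) by an exact one.

**Spread of the singular values.** A high rank could be due to negligible singular values. A measure that discounts them is the participation ratio

$$\operatorname{pr}(W)=\frac{\big(\sum_l\sigma_l^2\big)^2}{\sum_l\sigma_l^4},$$

where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $W\neq0$.

**Theorem 4.4 (Effective rank).** *Let the entries of $A$ and $B$ be independent and symmetric, with variance one and fourth moment at most three. Then*

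$$\mathbb E\sum_l\sigma_l^2=rpq,\qquad \mathbb E\sum_l\sigma_l^4\le\frac{11\,(rpq)^2}{\rho}. \tag{8}$$

*Consequently, for every integer $t\ge0$,*

$$\mathbb E\min_{\operatorname{rank}Z\le t}\|W-Z\|_F^2\ \ge\ \Big(1-\sqrt{11t/\rho}\Big)\,\mathbb E\|W\|_F^2 .$$

*Moreover, $\rho/11\le\sup\operatorname{pr}(W)\le\rho$, where the supremum is over all factors with $W\ne0$.*

The hypothesis covers Gaussian, uniform, and random-sign entries.

## 5 RESULTS ON CONCRETE LAYOUTS

**Dependence on module order.** Take $k=6$, $r=1$, and two consecutive $4\times4$ modules, so that $h=3$ and $(n_0,n_1,n_2)=(2,1,1)$. The first module has $c=0$ and $(\kappa_0,\kappa_1,\kappa_2)=(1,2,1)$, so its generic rank is 3. The second has $c=16$ and $(\kappa_0,\kappa_1,\kappa_2)=(2,1,1)$, so its generic rank is 4. Any exact formula must therefore involve the offset.

**A rounded Qwen layout.** The Qwen2.5-3B layout of Anonymous (2026) places $169{,}869{,}312$ coordinates in a $13{,}034\times13{,}033$ matrix. Rounding the width up to a multiple of 256 gives a $13{,}011\times13{,}056$ matrix with exactly the same parameter count. For $q=2048$ we then have $g=256$, $h=51$, and $w=8$. Table 1 compares the earlier bounds with the exact rank.

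**Table 1: Rank of a $2048\times2048$ module at $k=13{,}056$ and $c=0$.** The first three rows are the bounds of Anonymous (2026).

| Global rank $r$ | 1 | 8 | 17 | 35 | 70 |
|---|---|---|---|---|---|
| Lower bound in (1) | 51 | 51 | 51 | 51 | 51 |
| Upper bound in (1) | 102 | 816 | 1734 | 2048 | 2048 |
| Upper bound in their Proposition H.2 | 58 | 464 | 986 | 2030 | 2048 |
| **Exact rank (6)** | **58** | **464** | **986** | **1821** | **2048** |

Here 44 classes have one segment and $\kappa_a=r$, while 7 have two segments and $\kappa_a=2r$. Classes $a<8$ contain 41 rows and the others contain 40. Among $a<8$, only $a=6$ has two segments. At $r=35$, formula (6) thus gives $44\cdot35+6\cdot40+41=1821$, strictly below both earlier upper bounds. The module first reaches full rank at $r=41$.

**The original layouts.** In the two layouts used by Anonymous (2026), every module has $p\le h$, and full rank was already known. There $n_a(R)\le1$, so (7) gives $\rho(R,C)=\min(|R|,|C|)$. Thus every minor of every update is generically nonzero, even at $r=1$.

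## 6 CONCLUSION

We determined the generic rank of a GFA update, and of each of its submatrices, for all layouts and global ranks. This closes the gap in the arithmetic layout theorem and gives an exact test for full rank. The same number describes the attainable effective rank up to an absolute constant, which we have not optimized. Our results concern generic and random factors, and we make no claim about the spectra produced by training.

## A TOTAL POSITIVITY AND NONVANISHING MINORS

This appendix determines the signs of the minors of $Y^\star$ and $X^\star$ and then rules out cancellation in their product. The *profile* of a set $S\subseteq\Sigma\times[r]$ is the vector with entries $\mu_s(S)=|\{\alpha:(s,\alpha)\in S\}|$, $s\in\Sigma$. We say that $S$ *matches* $C\subseteq[q]$ if some bijection $S\to C$ sends each $(s,\alpha)$ into $J_s$. We say that $S$ is *balanced* with $R\subseteq[p]$ if $\sum_{s\in\Sigma_a}\mu_s(S)=n_a(R)$ for every $a\in[h]$.

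**Lemma A.1 (Binomial minors).** *If $|S|=|C|$, then $\det Y^\star_{S,C}\ge0$. The inequality is strict if $S$ matches $C$.*

*Proof.* Put $N=rk-1$. Associate $x=rs+\alpha$ with $(s,\alpha)$ and $y=rv+r-1$ with $v$. Both maps are strictly increasing. Since $y-x=r(v-s)+(r-1-\alpha)$, we have $0\le y-x\le N$ exactly when $0\le v-s<k$. Therefore

$$Y^\star_{(s,\alpha),v}=\binom{N}{y-x}$$

for all entries, including the zero entries. This is the number of lattice paths from $(x,0)$ to $(y,N)$ with steps $(0,1)$ and $(1,1)$.

Let $x_1<\dots<x_d$ and $y_1<\dots<y_d$ correspond to $S$ and $C$. The Lindström–Gessel–Viennot lemma states that the determinant of the path counts is the sum, over all vertex-disjoint path families joining these sources to these sinks, of the sign of the induced permutation. The difference between the positions of two paths changes by at most one per step, so disjoint paths keep their order. The determinant therefore counts disjoint families and is nonnegative.

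If $S$ matches $C$, the sources and sinks can be paired so that $x\le y\le x+N$. Order statistics are monotone, so $x_l\le y_l\le x_l+N$ for every $l$. Let path $l$ be at position $\min(x_l+t,y_l)$ at time $t$. It joins $(x_l,0)$ to $(y_l,N)$, and at each time these positions increase strictly with $l$. This is a disjoint family. □

**Lemma A.2 (Cauchy minors).** *If $|R|=|S|$, then $\det X^\star_{R,S}\ne0$ if and only if $S$ is balanced with $R$. In that case its sign depends only on $R$ and the profile of $S$.*

*Proof.* Sort the rows and columns by class, keeping their order within each class, where $(s,\alpha)$ has class $a$ if $s\in\Sigma_a$. The row permutation depends only on $R$. The column permutation depends only on the ordered list of first coordinates of $S$, which is determined by the profile.

The sorted matrix is block diagonal, and block $a$ has size $n_a(R)\times\sum_{s\in\Sigma_a}\mu_s(S)$. It is singular unless all blocks are square, which is the balance condition. The entries of block $a$ are

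$$\frac1{\xi_u+\eta_{s,\alpha}},\qquad \xi_u=\frac{r(c+uq)}k,\qquad \eta_{s,\alpha}=\frac{rs}k+\alpha+1 .$$

The denominators are positive by (3). The $\xi_u$ increase strictly. So do the $\eta_{s,\alpha}$, because successive elements of $\Sigma_a$ differ by $k$. Cauchy's formula

$$\det\Big[\frac1{\xi_l+\eta_{l'}}\Big]=\frac{\prod_{l<l'}(\xi_{l'}-\xi_l)(\eta_{l'}-\eta_l)}{\prod_{l,l'}(\xi_l+\eta_{l'})}$$

shows that each square block has positive determinant. The sign of $\det X^\star_{R,S}$ is thus the product of the signs of the two sorting permutations. □

**Lemma A.3 (Recovery of a profile).** *A vector $\mu\in\mathbb R^\Sigma$ is determined by its sums over the residue classes modulo $k$, its sums over the residue classes modulo $q$, and $\sum_s s\mu_s$.*

*Proof.* Let $\delta$ be the difference of two vectors with the same data, and put

$$f(z)=\sum_{s\in\Sigma}\delta_s\,z^{\,s-\min\Sigma}.$$

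Two elements of $\Sigma$ differ by a multiple of $g$ that is smaller than $k+q$, so $\deg f\le k+q-g$. The residue sums of $\delta$ vanish, so $f$ vanishes at all $k$-th and all $q$-th roots of unity. These are $k+q-g$ distinct points. Also $f'(1)=\sum_s(s-\min\Sigma)\delta_s=0$. Hence $f$ has at least $k+q-g+1$ zeros counted with multiplicity, and $f=0$. □

**Proposition A.4 (No cancellation).** *Suppose that some $S_0\subseteq\Sigma\times[r]$ is balanced with $R$ and matches $C$. Then, for $A=A^\star$ and $B=\operatorname{diag}(\beta)B^\star$, the minor $\det W_{R,C}$ is a nonzero polynomial in $\beta$.*

*Proof.* Introduce indeterminates $\theta,\tau_0,\dots,\tau_{q-1}$ and substitute

$$\beta_i=\theta^{\,ik}\,\tau_{(ik-c)\bmod q}.$$

It suffices to show that the minor is nonzero after this substitution. A nonzero entry $X_{u,(s,\alpha)}$ uses the row $i$ of $B$ with $ik=c+uq+s$. Thus

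$$X_{u,(s,\alpha)}=\theta^{\,c+uq}\cdot X^\star_{u,(s,\alpha)}\cdot\theta^{\,s}\tau_{s\bmod q}.$$

The Cauchy–Binet formula gives the following identity of Laurent polynomials:

$$\theta^{-\sum_{u\in R}(c+uq)}\det W_{R,C}=\sum_{|S|=|R|}\det X^\star_{R,S}\,\det Y^\star_{S,C}\ \ \theta^{\sum_s s\mu_s(S)}\prod_{s\in\Sigma}\tau_{s\bmod q}^{\,\mu_s(S)} .$$

Consider a nonzero term whose monomial equals that of $S_0$. By Lemma A.2, its index set $S$ is balanced with $R$, so $\mu(S)$ and $\mu(S_0)$ have the same residue sums modulo $k$. The exponents of the $\tau$ variables show that they have the same residue sums modulo $q$. The exponent of $\theta$ shows that they have the same value of $\sum_s s\mu_s$. Lemma A.3 gives $\mu(S)=\mu(S_0)$.

By Lemmas A.1 and A.2, all these terms have coefficients of the same sign, and the term of $S_0$ is nonzero. The monomial of $S_0$ therefore has a nonzero total coefficient. □

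## B MINIMUM CUTS AND THE RANK FORMULA

This appendix proves Theorem 4.2 and deduces Theorem 4.1 and Corollary 4.3. Let $\Phi(V)$ denote the expression in braces in (7).

*Proof of Theorem 4.2.* Fix $V\subseteq C$. Deleting the columns in $C\setminus V$ lowers the rank by at most $|C\setminus V|$. By (4), the rows of class $a$ restricted to $V$ lie in the span of $r\nu_a(V)$ restricted rows of $Y$. There are $n_a(R)$ rows of this class. Summing over classes gives $\operatorname{rank}W_{R,C}\le\Phi(V)$.

For the converse, let $d=\min_V\Phi(V)$, and assume $d\geq1$. Form a network with the following arcs:

- from the source to each class $a$, with capacity $n_a(R)$;
- from class $a$ to each $s\in\Sigma_a$, with capacity $r$;
- from $s$ to each column $v\in J_s\cap C$, with infinite capacity;
- from each column $v\in C$ to the sink, with capacity one.

Take a cut of finite capacity, and let $V$ be the set of columns on its sink side. The other columns contribute $|C\setminus V|$. Every $s$ with $J_s\cap V\ne\emptyset$ must be on the sink side. A class $a$ therefore contributes at least $r\nu_a(V)$ if it is on the source side, and it contributes $n_a(R)$ otherwise. The cut has capacity at least $\Phi(V)\ge d$.

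With integer capacities, the minimum cut equals the maximum value of an integer flow (Ford & Fulkerson, 1962). Hence there are $d$ source-to-sink paths that together respect the capacities. They pass through a set $C'$ of $d$ distinct columns. At most $r$ of them use any one $s$, so we can label the paths through $s$ by distinct pairs $(s,\alpha)$. The set $S_0$ of all labels matches $C'$. At most $n_a(R)$ paths use class $a$, so $S_0$ is balanced with some $R'\subseteq R$.

By Proposition A.4, the $d\times d$ minor $\det W_{R',C'}$ is a nonzero polynomial in $\beta$, and hence also a nonzero polynomial in $(B,A)$. This proves (7). There are finitely many modules and submatrices, and the zero set of a nonzero real polynomial has measure zero. Both simultaneous statements follow. □

*Proof of Theorem 4.1.* Put $K=\sum_a\min(n_a,\kappa_a)$, and note that $K\le p$. For fixed $s$, the $r$ rows $(s,\alpha)$ of $Y$ are supported on $J_s$, so their span has dimension at most $\min(r,|J_s|)$. The rows of $W$ of class $a$ thus have rank at most $\min(n_a,\kappa_a)$. Hence $\rho\le\min(q,K)$.

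By Theorem 4.2 with $R=[p]$ and $C=[q]$, it remains to show that $\Phi(V)\ge\min(q,K)$ for all $V\subseteq[q]$. We use the identity

$$\sum_{a\in[h]}\min(n_a,t)=\min(p,th)\qquad(t\in\mathbb Z_{\ge0}), \tag{9}$$

whose two sides count the rows $u\in[p]$ with $u<th$.

*Case $r\ge g$.* A segment has at most $k$ columns, so $r\nu_a(V)\ge r|V|/k\ge|V|/h$. The left side is an integer, so it is at least $t=\lceil|V|/h\rceil$. By (9),

$$\Phi(V)\ge q-|V|+\min(p,|V|)\ge\min(p,q)\ge\min(q,K). \tag{10}$$

*Case $r<g$.* We have $\Phi(\emptyset)=q$. If $V\neq\emptyset$, fix $v_0\in V$ and let $E=\{s\in\Sigma:J_s\cap V=\emptyset\}$. Each $s\in E$ satisfies either $s+k\le v_0$ or $s>v_0$. Define

$$T_s=\begin{cases}J_s\cap[s+k-r,\ s+k)&\text{if }s+k\le v_0,\\ J_s\cap[s,\ s+r)&\text{if }s>v_0.\end{cases}$$

In the first case $J_s$ ends at $s+k-1$, and in the second it begins at $s$. Thus $|T_s|=\min(r,|J_s|)$.

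Two sets of the same type are disjoint, since distinct elements of $\Sigma$ differ by at least $g>r$. Two sets of different types lie on opposite sides of $v_0$. All of them avoid $V$, so

$$\sum_{s\in E}\min(r,|J_s|)\le q-|V|.$$

Each segment meeting $V$ contributes at most $r$ to $\kappa_a$. Therefore

$$\min(n_a,\kappa_a)\le\min\big(n_a,r\nu_a(V)\big)+\sum_{s\in E\cap\Sigma_a}\min(r,|J_s|).$$

Summing over $a$ gives $K\le\Phi(V)$, which proves (6). The genericity statement is part of Theorem 4.2. The full-rank criteria follow from (6) and $\sum_an_a=p$. □

*Proof of Corollary 4.3.* Part (a) follows from (7) and (10).

For (b), note that $|\Sigma|=h+w-1$ if $e=0$ and $|\Sigma|=h+w$ otherwise. Since $\sum_a\kappa_a\le r|\Sigma|$, the upper bound follows. For the lower bound we may assume $r<g$, by (a). The number $q-(\lambda-1)k$ is a positive multiple of $g$, so the set $\{v\in[q]:v\bmod k<r\}$ has exactly $r\lambda$ elements. A segment $J_s$ contains at most $\min(r,|J_s|)$ of them. Hence $\kappa_a\ge r\lambda$ for every $a$, and (6) and (9) give the bound.

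For (c), the set $\Sigma_a$ has one element in $(-k,0]$ and at most $\lambda$ in $[1,q)$. Thus $\kappa_a\le r(\lambda+1)\le n_a$, and the sum in (6) equals $\sum_{s\in\Sigma}\min(r,|J_s|)$. We have $|J_s|=\min\{k,q,k+s,q-s\}$. If $e=0$, all $h+w-1$ segments have length at least $g\geq r$. If $e>0$, the extreme elements $s=-k+g-e$ and $s=q-e$ give lengths $g-e$ and $e$, and the other $h+w-2$ segments have length at least $g$. Both cases give the stated value.

In (d), sufficiency follows from (b). Conversely, suppose $p>rh\lambda$ and take $c=0$. Then $\Sigma_0=\{0,k,\dots,(\lambda-1)k\}$, so $\kappa_0\le r\lambda<\lceil p/h\rceil=n_0$. By Theorem 4.1, the module is not full rank. □

## C FOURTH MOMENT AND EFFECTIVE RANK

This appendix proves Theorem 4.4 using the standard expansion of fourth moments into pairings.

*Proof of Theorem 4.4.* Each entry in (2) has second moment $r$, which gives the first identity in (8). For the inequality, expand

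$$\sum_l\sigma_l^4=\sum_{u,u',v,v'}W_{uv}W_{uv'}W_{u'v'}W_{u'v}.$$

Number the four entries $1,2,3,4$ in the order displayed. Write their global positions as $z_l=ki_l+j_l$ with $j_l\in[k]$. The three pairings of $\{1,2,3,4\}$ are

$$\mathsf H=\{12,34\},\qquad \mathsf V=\{14,23\},\qquad \mathsf D=\{13,24\}.$$

A quadruple *respects* a pairing if it is constant on both pairs.

Under our assumptions, the expected product of four entries of $A$ is nonnegative and at most the number of pairings that their index pairs respect. The same holds for $B$. Let $N_{\pi\pi'}$ count the tuples $(u,u',v,v')$ for which $(j_l)$ respects $\pi$ and $(i_l)$ respects $\pi'$. The number of quadruples in $[r]^4$ respecting both pairings is $r^2$ if $\pi=\pi'$ and $r$ otherwise. Hence

$$\mathbb E\sum_l\sigma_l^4\le r^2\sum_\pi N_{\pi\pi}+r\sum_{\pi\ne\pi'}N_{\pi\pi'}. \tag{11}$$

We claim that each pair $(\pi,\pi')\ne(\mathsf V,\mathsf H)$ forces $u=u'$ for all counted tuples or forces $v=v'$ for all counted tuples. This implies $N_{\pi\pi'}\le pq\max(p,q)$ for these eight pairs.

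1. If $\pi=\pi'$, then $(z_l)$ respects $\pi$. This forces $v=v'$ for $\mathsf H$, $u=u'$ for $\mathsf V$, and both for $\mathsf D$.
2. Suppose one pairing is $\mathsf D$ and the other is $\mathsf P\in\{\mathsf H,\mathsf V\}$. Since $z_1+z_3=z_2+z_4$,
$$k(i_1-i_2+i_3-i_4)+(j_1-j_2+j_3-j_4)=0.$$
The quadruple respecting $\mathsf P$ has alternating sum zero, so the other one does too. A quadruple that respects $\mathsf D$ and has alternating sum zero is constant. Both quadruples therefore respect $\mathsf P$, and the first case applies.
3. If $(\pi,\pi')=(\mathsf H,\mathsf V)$, then $k\mid v-v'$ and $|u-u'|\,q<k$. This forces $v=v'$ when $q\le k$, and $u=u'$ when $q>k$.

For the remaining pair $(\mathsf V,\mathsf H)$, the rows $u$ and $u'$ have the same class, and $v$ and $v'$ lie in the same segment of that class. Since $\min(k,q)/h=q/\max(h,w)$,

$$N_{\mathsf{VH}}\le pq\,\lceil p/h\rceil\min(k,q)\le\frac{p^2q^2}{\max(h,w)}+pq^2 .$$

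Substituting into (11) gives

$$\mathbb E\sum_l\sigma_l^4\le(rpq)^2\Big(\frac9{\min(p,q)}+\frac1{r\max(h,w)}\Big).$$

By Corollary 4.3(b), $\rho\le\min(p,q)$ and $\rho\le2r\max(h,w)$. This proves (8).

The Cauchy–Schwarz and Jensen inequalities now give

$$\mathbb E\sum_{l\le t}\sigma_l^2\le\Big(t\,\mathbb E\sum_l\sigma_l^4\Big)^{1/2}\le\sqrt{11t/\rho}\ \,\mathbb E\|W\|_F^2 .$$

The approximation bound follows because the squared distance from $W$ to the matrices of rank at most $t$ is $\sum_{l>t}\sigma_l^2$, by the Eckart–Young theorem.

Finally, $\operatorname{pr}(W)\le\operatorname{rank}W\le\rho$ by Cauchy–Schwarz. For Gaussian factors, $W\ne0$ almost surely, and $\mathbb E\|W\|_F^4\ge(rpq)^2$ by Jensen's inequality. By (8), the variable $11\|W\|_F^4-\rho\sum_l\sigma_l^4$ has nonnegative mean. It is therefore nonnegative for some factors with $W\ne0$, and these factors satisfy $\operatorname{pr}(W)\ge\rho/11$. □
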